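# A RECIPROCAL-SUM THRESHOLD FOR TIME-VARYING INERTIA IN THE SELF-ADAPTIVE FORWARD-BACKWARD-FORWARD METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inkrong and Cholamjiak proved weak convergence of a self-adaptive forward-backward-forward method for monotone inclusions when its $b$ nonnegative inertial coefficients $\theta_{s,k}$ are summable in $k$. We determine, up to constant factors, how large the coefficients can be when they vary arbitrarily with $k$. Fix the stepsize parameter $\mu$ and the relaxation parameter $\beta$, and let $\psi_s$ be nondecreasing positive weights. The largest bound on $\limsup_k\sum_s\psi_s\theta_{s,k}$ that guarantees convergence is $(\sum_{s\le b}1/\psi_s)^{-1}$, up to factors depending only on $\mu$ and $\beta$. In particular, the threshold for $\sum_s s\theta_{s,k}$ has order $1/\log b$, although for constant coefficients a bound independent of $b$ suffices. Sharpness is shown by a periodic orbit in finite dimension, with a linear skew forward operator. Along this orbit the adaptive stepsize stays above the reciprocal of the Lipschitz constant.

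*Key words and phrases.* Forward-backward-forward algorithm, monotone inclusion, multi-step inertia, weak convergence, periodic orbit.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space. We regard $\mathbb C^n$ as a real Euclidean space and write $t_+=\max\{t,0\}$. An operator $\mathcal G:\mathcal H\to2^{\mathcal H}$ is *monotone* if $\langle v-v',w-w'\rangle\ge0$ whenever $v\in\mathcal Gw$ and $v'\in\mathcal Gw'$. It is *maximal monotone* if, in addition, it has no proper monotone extension. Its resolvent is $\mathcal J^{\mathcal G}_\lambda=(I+\lambda\mathcal G)^{-1}$. A map $\mathcal F$ is *pseudomonotone* if $\langle\mathcal Fw,w'-w\rangle\ge0$ implies $\langle\mathcal Fw',w'-w\rangle\ge0$.

We study the problem
$$\text{find } u\in\mathcal H\text{ with }0\in(\mathcal F+\mathcal G)u,\tag{1.1}$$
where $\mathcal F:\mathcal H\to\mathcal H$ is monotone and $\mathcal L$-Lipschitz and $\mathcal G$ is maximal monotone. Its solution set is $\Omega$. Tseng's forward-backward-forward (FBF) method [19] solves (1.1) without cocoercivity of $\mathcal F$.

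Inertial terms go back to Polyak [16] and, for monotone operators, to Alvarez and Attouch [1]. With one inertial term, explicit ranges of nonsummable coefficients are known for FBF [2, 5, 6] and for quasi-nonexpansive iterations [13]. Two constant terms are treated, for example, in [15]. For an arbitrary number $b$ of terms, the convergence theorems typically assume a summability condition on the coefficients or on the iterates [7, 8]. In particular, Inkrong and Cholamjiak [11] combined a relaxed, self-adaptive FBF step $u_k\mapsto y_k$ with the extrapolation
$$u_{k+1}=y_k+\sum_{s=1}^b\theta_{s,k}(y_{k-s+1}-y_{k-s}),\qquad\theta_{s,k}\ge0,\tag{1.2}$$
and obtained weak convergence when $\sum_k\theta_{s,k}<\infty$ for every $s$.

We ask how far this hypothesis can be weakened if no regularity in $k$ is imposed. Let $a_1\ge\dots\ge a_b>0$, and allow at each iteration any coefficient vector in the simplex $\sum_s\theta_{s,k}/a_s\le1$. We prove that the deciding quantity is $\sum_sa_s$. There are constants $c$ and $C$, depending only on the stepsize parameter $\mu$ and the relaxation parameter $\beta$, with the following properties.

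* If $\sum_sa_s\le c$, the method converges weakly on every solvable problem (1.1), provided the stepsize increments are summable as in [11] (Theorem 2.2).
* If $\sum_sa_s\ge C$, the method has a nonconstant periodic orbit on a solvable finite-dimensional problem, for a suitable initial stepsize and suitable coefficients in the simplex (Theorem 3.1).

Corollary 3.3 restates this in terms of weights. To our knowledge, the dependence on $b$ and on the lag $s$ had not been determined for arbitrarily varying coefficients.

The usual proofs control the residual through a Fejér inequality, which compares each iterate with a solution. That inequality also holds for pseudomonotone variational inequalities [6, Remark 3]. Proposition 3.4 shows that it cannot justify a bound on $\sum_s\theta_{s,k}$ of order larger than $b^{-3/2}$, whereas the correct order for (1.1) is $b^{-1}$. Our proof therefore uses monotonicity between pairs of iterates. It compares a trajectory with its time shifts, an idea familiar from the multipliers of Zames and Falb [20].

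We need three known results.

**Lemma 1.1** ([14]). *Let $\Omega\subseteq\mathcal H$ be nonempty. If $\lim_k\|u_k-z\|$ exists for all $z\in\Omega$ and all weak sequential cluster points of $\{u_k\}$ lie in $\Omega$, then $\{u_k\}$ converges weakly to a point of $\Omega$.*

**Lemma 1.2** ([9]). *For a nonnegative sequence $\{\xi_k\}$, let $\xi_k^*$ be the supremum of its averages over finite integer intervals containing $k$. Then $\sum_k(\xi_k^*)^2\le K\sum_k\xi_k^2$ with an absolute constant $K$.*

**Lemma 1.3** ([3]). *Every monotone operator has a maximal monotone extension. The sum of two maximal monotone operators is maximal monotone if the domain of one meets the interior of the domain of the other. A maximal monotone operator has a weak-strong sequentially closed graph, and it has a zero if its domain is bounded.*

## 2. Algorithm and convergence analysis

**Algorithm 2.1** ([11]). Take $\mu\in(0,1)$, $\lambda_1>0$, $b\in\mathbb N$, numbers $\theta_{s,k}\ge0$, $d_k\ge0$, $\beta_k\in(0,1)$, and points $y_{1-b},\dots,y_0,u_1\in\mathcal H$. For $k\ge1$ proceed as follows.

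**Step 1.** Put $w_k=\mathcal J^{\mathcal G}_{\lambda_k}(u_k-\lambda_k\mathcal Fu_k)$. Stop if $w_k=u_k$.

**Step 2.** Put
$$y_k=(1-\beta_k)u_k+\beta_k\big(w_k+\lambda_k(\mathcal Fu_k-\mathcal Fw_k)\big),\qquad
\lambda_{k+1}=\min\Big\{\frac{\mu\|u_k-w_k\|}{\|\mathcal Fu_k-\mathcal Fw_k\|},\ \lambda_k+d_k\Big\},$$
where a fraction with zero denominator is $+\infty$.

**Step 3.** Define $u_{k+1}$ by (1.2).

If the algorithm stops, then $u_k\in\Omega$, so we consider infinite runs. Steps 1 and 2 give
$$v_k:=\frac{u_k-w_k}{\lambda_k}-(\mathcal Fu_k-\mathcal Fw_k)\in(\mathcal F+\mathcal G)w_k,\qquad y_k=u_k-\beta_k\lambda_kv_k.\tag{2.1}$$

**Lemma 2.1** ([12]; [11, Lemma 2.1]). *If $\sum_kd_k<\infty$, then $\lambda_k\to\lambda>0$ and $\|\mathcal Fu_k-\mathcal Fw_k\|\le\mu\|u_k-w_k\|/\lambda_{k+1}$.*

**Theorem 2.2.** *For $\mu,\beta\in(0,1)$ there is $c=c(\mu,\beta)>0$ with the following property. Let $\Omega\ne\emptyset$ and $\sum_kd_k<\infty$. Let $b\in\mathbb N$ and $a_1\ge\dots\ge a_b\ge0$ satisfy $\sum_sa_s\le c$. Suppose that, for all large $k$,*
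$$\beta_k\ge\beta,\qquad\theta_{s,k}\le a_s\quad(1\le s\le b),\qquad\sum_{s=1}^bs\,\theta_{s,k}\le c.\tag{2.2}$$
*Then $\sum_k\|u_k-w_k\|^2<\infty$ and $\{u_k\}$ converges weakly to a point of $\Omega$.*

The simplex condition $\sum_s\theta_{s,k}/a_s\le1$ implies both conditions on $\theta_{s,k}$, because $sa_s\le a_1+\dots+a_s$. The theorem also covers all coefficients tending to zero (take $a_s=c/b^2$), and hence the convergence statement of [11].

*Proof.* We take $c\le1/2$. The letter $K$ denotes constants depending only on $\mu$ and $\beta$. Put $a_s=\theta_{s,k}=0$ for $s>b$.

**(i) Normalization.** Replacing $(\mathcal F,\mathcal G,\lambda_k,d_k)$ by $(\lambda\mathcal F,\lambda\mathcal G,\lambda_k/\lambda,d_k/\lambda)$, we may assume $\lambda=1$. Put $\eta_k=\beta_k\lambda_k$, $\Delta_k=y_k-y_{k-1}$ and $\mu'=(1+\mu)/2$. After discarding finitely many iterations and renumbering, (2.2) holds for $k\ge0$, and for $k\ge1$ we have $\lambda_k\in[1/2,2]$ and
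$$\|\lambda_kv_k-(u_k-w_k)\|\le\mu'\|u_k-w_k\|,\qquad\Delta_k=-\eta_kv_k+\sum_s\theta_{s,k-1}\Delta_{k-s}.\tag{2.3}$$
The first relation gives $(1-\mu')\|u_k-w_k\|\le\lambda_k\|v_k\|\le2\|u_k-w_k\|$. Squaring it gives
$$2\lambda_k\langle v_k,u_k-w_k\rangle\ge\lambda_k^2\|v_k\|^2+(1-\mu'^2)\|u_k-w_k\|^2 .$$
Hence, for some $c_0=c_0(\mu,\beta)>0$,
$$\|u_k-w_k\|\le K\|v_k\|,\qquad\eta_k\langle v_k,u_k-w_k\rangle-\tfrac12\eta_k^2\|v_k\|^2\ge2c_0\|v_k\|^2.\tag{2.4}$$

**(ii) Expansion of the inertia.** Let $\Theta$ be the strictly lower triangular matrix with $\Theta_{kj}=\theta_{k-j,k-1}$ for $1\le j<k$, and let $H=\sum_{m\ge0}\Theta^m$. By (2.3),
$$\Delta_k=r_k-\sum_{j=1}^kH_{kj}\eta_jv_j,$$
where $r_k=\sum_s\theta_{s,k-1}r_{k-s}$ for $k\geq1$ and $r_k=\Delta_k$ for $k\le0$. Since $\sum_s\theta_{s,k}\le1/2$, both $r_k$ and $q_k:=\sum_{i>k}r_i$ decay geometrically.

Induction gives $\sum_j(\Theta^m)_{kj}\le c^m$ and $\sum_j(k-j)(\Theta^m)_{kj}\le mc^m$. If $m$ positive integers have sum $h$, then one of them is at least $h/m$. Therefore $(\Theta^m)_{k,k-h}\le mc^{m-1}a_{\lceil h/m\rceil}$. The sequence $\bar a_h=\sum_{m\ge1}mc^{m-1}a_{\lceil h/m\rceil}$ is nonincreasing, and
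$$\sum_{j\le k}H_{kj}\le2,\qquad\sum_{j<k}(k-j)H_{kj}\le4c,\qquad H_{kj}\le\bar a_{k-j}\ \ (j<k),\qquad\sum_{h\ge1}\bar a_h\le12c.\tag{2.5}$$

**(iii) A continuous path.** Divide $[0,\infty)$ into consecutive intervals $I_k=[t_{k-1},t_k)$, where $I_k$ consists of subintervals $I_{k1},\dots,I_{kk}$, in this order, of lengths $H_{kj}\eta_j$. Then $\beta/2\le|I_{kk}|\le|I_k|\le4$. Define
$$V(t)=v_j,\quad W(t)=w_j\quad(t\in I_{kj}),\qquad Y(t)=y_0+q_0-\int_0^tV .$$
Thus $Y(t_k)=y_k+q_k$, and on $I_{kk}$ the path runs from $u_k+q_k$ to $y_k+q_k$. For $z\in\Omega$, monotonicity gives $\langle V,W-z\rangle\ge0$, so
$$\frac{d}{dt}\,\frac12\|Y-z\|^2\le\langle V,W-Y\rangle\quad\text{almost everywhere}.\tag{2.6}$$

Fix $z\in\Omega$ and $n\in\mathbb N$, and put
$$Z_0=\|Y(0)-z\|^2+\sum_{k\ge1}\|q_k\|^2,\qquad D=\sum_{j<k\le n}\int_{I_{kj}}\langle V,W-Y\rangle_+,\qquad Z=Z_0+D.$$
We shall show that $D\le Z_0$. By (2.4),
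$$\int_{I_{kk}}\langle V,W-Y\rangle=-\eta_k\langle v_k,u_k-w_k+q_k\rangle+\tfrac12\eta_k^2\|v_k\|^2\le-c_0\|v_k\|^2+K\|q_k\|^2 .$$
Integrating (2.6) over $[0,t_n]$ therefore yields $\sum_{k\le n}\|v_k\|^2\le KZ$.

Let $\xi_k=\|q_k\|+\int_{I_k}\|V\|$ for $1\le k\le n$, and $\xi_k=0$ otherwise. By (2.5), Young's convolution inequality and Lemma 1.2,
$$\sum_k(\xi_k^*)^2\le KZ.\tag{2.7}$$
For $j\le n$ we have $\|v_j\|+\|w_j-Y(t_j)\|\le K\xi_j$. It follows that
$$\|w_j-Y(t)\|\le K(k-j+1)\xi_k^*\qquad(t\in I_k,\ j\le k\le n).\tag{2.8}$$
By (2.5), this gives $\int_{I_k}\|W-Y\|\le K\xi_k^*$. Using (2.8) on the intervals $I_{kk}$, and then (2.6), we also obtain
$$\int_0^{t_n}\langle V,W-Y\rangle_+\le KZ,\qquad\sup_{t\le t_n}\|Y(t)-z\|^2\le KZ.\tag{2.9}$$

**(iv) Comparison with time shifts.** Put $M_{jk}=\langle v_j-v_k,w_j-w_k\rangle\ge0$. We claim that
$$\sum_{j<k\le n,\ k-j\le h}M_{jk}\le KhZ\qquad(h\in\mathbb N).\tag{2.10}$$
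If $0<k-j\le h$, the points of $I_{jj}$ and $I_{kk}$ are at most $8h$ apart. By monotonicity, the left side of (2.10) is thus at most $4\beta^{-2}$ times
$$\iint\langle V(t)-V(t'),W(t)-W(t')\rangle\,dt'\,dt,$$
where the integral is over $0\le t'<t\le t_n$ with $t-t'\le8h$. Write $W=Y+(W-Y)$. This produces three kinds of terms.

First, for each $\delta\in(0,t_n)$,
$$\int_\delta^{t_n}\langle V(t)-V(t-\delta),Y(t)-Y(t-\delta)\rangle\,dt=\tfrac12\|Y(\delta)-Y(0)\|^2-\tfrac12\|Y(t_n)-Y(t_n-\delta)\|^2\le KZ.$$
So the terms containing only $Y$ contribute at most $KhZ$.

Second, the terms $\langle V,W-Y\rangle$ with both factors evaluated at the same time contribute at most $KhZ$, by (2.9).

Third, the remaining terms contribute at most
$$\int_0^{t_n}\|W(t)-Y(t)\|\int_{[0,t_n]\cap[t-8h,\,t+8h]}\|V(t')\|\,dt'\,dt\le Kh\sum_k(\xi_k^*)^2\le KhZ.$$
Here we used that, for $t\in I_k$, the inner domain meets at most $Kh$ consecutive intervals, one of which is $I_k$. This proves (2.10).

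Multiply (2.10) by $\bar a_h-\bar a_{h+1}\ge0$ and sum over $h$. By (2.5),
$$\sum_{j<k\le n}\bar a_{k-j}M_{jk}\le KcZ.\tag{2.11}$$

**(v) Convergence.** For $j<k$ and $t\in I_{kj}$, (2.8) gives
$$\begin{aligned}\langle v_j,w_j-Y(t)\rangle&=M_{jk}+\langle v_k,w_j-w_k\rangle+\langle v_j,w_k-Y(t)\rangle\\&\le M_{jk}+K(k-j)(\xi_k^*)^2+K\|v_j\|\xi_k^* .\end{aligned}$$
Multiply by $|I_{kj}|\le2H_{kj}$ and sum. We bound the first term by (2.11), the second by (2.5) and (2.7), and the third by the Cauchy–Schwarz and Young inequalities. The result is $D\le Kc(Z_0+D)$.

Choose $c$ with $Kc\le1/2$. Then $D\le Z_0$ for every $n$. Hence $\sum_k\|v_k\|^2<\infty$, and (2.4) gives $\sum_k\|u_k-w_k\|^2<\infty$.

By (2.9), the function $\langle V,W-Y\rangle_+$ is integrable on $[0,\infty)$. So (2.6) shows that $\|Y(t)-z\|$ has a limit for every $z\in\Omega$. Since $u_k-Y(t_k)\to0$, so does $\|u_k-z\|$. Finally, $v_k\to0$ and $u_k-w_k\to0$, so (2.1) and Lemma 1.3 place every weak sequential cluster point of $\{u_k\}$ in $\Omega$. Lemma 1.1 finishes the proof. □

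## 3. Periodic orbits

We now show that the condition on $\sum_sa_s$ is sharp, up to a constant factor, for every nonincreasing sequence.

**Theorem 3.1.** *For $\mu,\beta\in(0,1)$ there is $C=C(\mu,\beta)$ with the following property. If $a_1\ge\dots\ge a_b\ge0$ and $\sum_sa_s\ge C$, then there exist*

* *a finite-dimensional problem (1.1) with $\Omega\neq\emptyset$, in which $\mathcal F$ is linear and skew and $\|\mathcal F\|\le7/\sqrt\beta$;*
* *coefficients $\theta_{s,k}\in[0,a_s]$, periodic in $k$, at most one of which is nonzero for each $k$;*
* *starting points,*

*such that Algorithm 2.1 with $\lambda_1=1$, $d_k=0$ and $\beta_k=\beta$ never stops, and $\{u_k\}$ is periodic and nonconstant.*

We prescribe the orbit first and obtain the operators by monotone extension, as in [17]. Put $\kappa=1/\beta$. Given $P$-periodic coefficients and a $P$-periodic sequence $\{y_k\}_{k\in\mathbb Z}$ in a Euclidean space, define
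$$\Delta_k=y_k-y_{k-1},\qquad g_k=-\Delta_k+\sum_s\theta_{s,k-1}\Delta_{k-s},\qquad Q_{jk}=\langle g_j-g_k,y_j-y_k\rangle-\kappa\|g_j-g_k\|^2.\tag{3.1}$$
Then (1.2) reads $u_k=y_k+g_k$. The quantity $Q_{jk}$ is additive over orthogonal components.

The next lemma shows that $Q_{jk}$ only needs to be nonnegative up to a small relative error. It is in the spirit of a converse to the relative-error interpretation of FBF in [18].

**Lemma 3.2.** *Suppose that $P\ge2$, that $g_k\ne0$ for all $k$, and that a $P$-periodic sequence $\sigma_k\ge0$ satisfies, for all $j$ and $k$,*

(a) $Q_{jk}\ge-\sigma_j^2-\sigma_k^2$;

(b) $10\sigma_k\le\mu\|g_k\|$;

(c) $\sigma_{k+1}\le2\sigma_k$ *and* $30\sum_s\theta_{s,k-1}\sigma_{k-s}\le\sigma_k$.

*Then, for these coefficients, there are a problem and starting points as in Theorem 3.1.*

*Proof.* Let $E$ be the space containing the $y_k$. Let $\mathbf e_k$, with $k$ taken modulo $P$, be the standard basis of $\mathbb C^P$. Put $\hat y_k=3\sigma_{k+1}\mathbf e_{k+1}$, define $\hat g_k$ from $\{\hat y_k\}$ by (3.1), and put $\hat u_k=\hat y_k+\hat g_k$. By (c),
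$$\|\hat u_k-3\sigma_k\mathbf e_k\|\le0.3\,\sigma_k,\qquad\|\hat g_k\|\le10\sigma_k .$$
For $j\not\equiv k\pmod P$ let $x=3\sigma_j\mathbf e_j-3\sigma_k\mathbf e_k$. Then
$$\|\hat u_j-\hat u_k-x\|\le\tfrac17\|x\|,\qquad\|\hat y_j-\hat y_k\|\le2\|x\|,\qquad\langle\hat y_j-\hat y_k,x\rangle\le0.$$
Hence $\langle\hat g_j-\hat g_k,\hat u_j-\hat u_k\rangle\ge(\frac{36}{49}-\frac27)\|x\|^2$ and $\|\hat g_j-\hat g_k\|\le\frac{22}7\|x\|$. Therefore
$$\langle\hat g_j-\hat g_k,\hat u_j-\hat u_k\rangle-\tfrac1{44}\|\hat g_j-\hat g_k\|^2\ge\tfrac{11}{49}\|x\|^2\ge\sigma_j^2+\sigma_k^2.\tag{3.2}$$

On $\mathcal H=E\oplus\mathbb C^P$ define $\mathcal F(z,\hat z)=(0,\mathrm i\mathcal L\hat z)$, where $\beta(1+\mathcal L^2)=44$. Put
$$\mathbf u_k=(y_k+g_k,\hat u_k),\qquad\mathbf v_k=\beta^{-1}(g_k,\hat g_k),\qquad\mathbf w_k=\mathbf u_k-(I-\mathcal F)^{-1}\mathbf v_k .$$
Since $\operatorname{Re}(1-\mathrm i\mathcal L)^{-1}=\beta/44$, the number $\beta\langle\mathbf v_j-\mathbf v_k,\mathbf w_j-\mathbf w_k\rangle$ equals $Q_{jk}+\|g_j-g_k\|^2$ plus the left side of (3.2). By (a), the finite set $\{(\mathbf w_k,\mathbf v_k)\}$ is monotone.

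Extend this set to a maximal monotone operator, and add the normal cone of a closed ball containing all the $\mathbf w_k$ in its interior. By Lemma 1.3, the resulting operator $\mathcal A$ is maximal monotone and has a zero. Since $-\mathcal F$ is also skew, $\mathcal G=\mathcal A-\mathcal F$ is maximal monotone.

We have $\mathbf u_k-\mathcal F\mathbf u_k-\mathbf w_k=\mathbf v_k-\mathcal F\mathbf w_k\in\mathcal G\mathbf w_k$. Thus, if $\lambda_k=1$, Step 1 applied to $\mathbf u_k$ returns $\mathbf w_k$, and Step 2 returns $\mathbf u_k-\beta\mathbf v_k=(y_k,\hat y_k)$. By (b),
$$\|\mathcal F(\mathbf u_k-\mathbf w_k)\|\le\|\hat g_k\|/\beta\le\mu\|g_k\|/\beta\le\mu\|\mathbf u_k-\mathbf w_k\| .$$
So $\lambda_{k+1}=1$, and the algorithm does not stop because $g_k\ne0$. Step 3 returns $\mathbf u_{k+1}$ by (3.1). The algorithm started on this orbit therefore follows it. If $\mathbf u_k$ were constant, then $y_k$ would be constant and $g_k=0$, which is excluded. □

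The orbit will have three kinds of components. A *clock* keeps $\|g_k\|$ away from zero, so that Lemma 3.2 permits a small error at every step. This error feeds the first of a chain of *reservoirs*, each of which occasionally transfers its content to a slower one. The inertial terms replay each transfer and so amplify the flow, and the final outflow pays for the clock. Short *pulses* raise $\|g_k\|$ just before each transfer, which covers the larger error made at that time.

*Proof of Theorem 3.1.* Suppose first that $a_1\ge1$. Take $\theta_{1,k}=1$, all other coefficients zero, and $y_k=e^{\mathrm i\omega k}$ with $\omega=2\pi/P$. Then $g_k=4\sin^2(\omega/2)e^{-\mathrm i\omega}y_k$, so $Q_{jk}\ge0$ for large $P$. Lemma 3.2 applies with $\sigma_k=0$.

From now on let $a_1<1$, and put $a_s=0$ for $s>b$. Define
$$\varepsilon=\frac{\mu^2}{500},\qquad\gamma=\frac{\mu^2}{2\cdot10^5\kappa^3},\qquad\nu=\frac\gamma{40},\qquad\Gamma=\frac{81}{\varepsilon^2}+\frac{8\kappa}\varepsilon .$$
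All constants in $O(\cdot)$ depend only on $\mu$ and $\beta$. We take $X$ sufficiently large in terms of $\mu$ and $\beta$, and then $C$ sufficiently large in terms of $X$.

**(i) Choice of the lags.** Put $a'_s=\min\{a_s,1/s\}$, and let $B=\max_ssa_s$ be attained at $s_0$. Then $s_0\ge B$ and $\sum_sa_s'\ge C/\max\{B,1\}$. If $B\ge2$, then $a'_s=1/s$ for $s_0/B\le s\le s_0$, so also $\sum_sa'_s\ge\ln(B/2)$. Thus $\sum_sa'_s$ is as large as we wish when $C$ is large.

Fix $r_0\in\mathbb N$ with $(1+\nu)^{r_0}\ge8$. Since $\sum_{s\le X}a'_s\le1+\ln X$, we can choose $C$ so that $\sum_{s>X}a'_s\ge r_0\Gamma$. Split $(X,\infty)$ into the intervals $(X^{(1+\nu)^r},X^{(1+\nu)^{r+1}}]$, $r\ge0$. Some residue class of $r$ modulo $r_0$ carries mass at least $\Gamma$. After decreasing the $a'_s$ if necessary, we obtain $x_1,\dots,x_n$ such that
$$x_1\ge X,\qquad x_{l+1}\ge x_l^8,\qquad\sum_{l=1}^nA_l=\Gamma,\quad\text{where }A_l=\sum_{x_l<s\le x_l^{1+\nu}}a'_s .$$
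Put $x_{n+1}=x_n^8$ and $A_0=0$. Note that $\sum_lx_l^{-\nu}\le2X^{-\nu}$.

**(ii) The schedule.** For $1\le l\le n$, an *event of level $l$* is a run of $2\lfloor x_l^{1+\nu}\rfloor+1$ consecutive times. Its central time $\tau$ is a *transfer*. The times $k=\tau+s$ with $x_l<s\le x_l^{1+\nu}$ are its *replays*. At a replay put $\theta_{s,k-1}=\vartheta_k=a'_s$ and $\tau(k)=\tau$. All other coefficients, and all other $\vartheta_k$, are zero. Thus
$$g_k=-\Delta_k+\vartheta_k\Delta_{\tau(k)},$$
where the last term is absent outside replays.

Let the block $B_0$ be a single time, called a *charge*. For $1\le l\le n+1$, let $B_l$ consist of $m_l=\lceil x_l^{1+2\nu}/P_{l-1}\rceil$ copies of $B_{l-1}$, followed, if $l\le n$, by one event of level $l$. Here $P_l$ denotes the length of $B_l$. Repeat $B_{n+1}$ periodically, starting at time $1$, with period $P=P_{n+1}$. Distinct events are disjoint. By induction,
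$$x_l^{1+2\nu}\le P_l\le(1+3x_l^{-\nu})m_lP_{l-1}\le2x_l^{1+2\nu},\qquad P_{l-1}\le x_l^{1/4}.$$
Define $\alpha_0=\varepsilon$, $\alpha_l=m_l(1+A_{l-1})\alpha_{l-1}$ and $\Lambda=\alpha_{n+1}/P$. Then
$$\alpha_l\le\varepsilon e^\Gamma P_l,\qquad\Lambda\ge\varepsilon\prod_{l=1}^n\frac{1+A_l}{1+3x_l^{-\nu}}\ge\frac{\varepsilon\Gamma}2.\tag{3.3}$$

Next define a phase by $t_0=0$ and $t_k-t_{k-1}=1+\vartheta_k$, and put $\omega=\pi/t_P$. At a replay with lag $s$,
$$s\le t_k-t_{\tau(k)}\le2s,\qquad\vartheta_k(t_k-t_{\tau(k)})\le2.\tag{3.4}$$
For a pair of times $j,k$ we write $\varsigma=|\sin\omega(t_j-t_k)|$.

The sequence $y_k$ is the orthogonal sum of the components defined in (iii)–(v). Within each part, $y_k$, $\Delta_k$ and $g_k$ refer to the component under discussion.

**(iii) The clock.** In $\mathbb C$ put $z(t)=e^{2\mathrm i\omega t}/(2\omega)$ and $y_k=z(t_k)$. Since $|z'|=1$ and $|z''|=2\omega$, Taylor's formula and (3.4) give $|g_k+z'(t_k)|\le9\omega$. In particular, $|g_k|^2\ge1/2$.

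The vectors $z(t_j)-z(t_k)$ and $z'(t_j)-z'(t_k)$ are orthogonal, of lengths $\varsigma/\omega$ and $2\varsigma$. Using $18\varsigma\le\varepsilon+81\varsigma^2/\varepsilon$, we get
$$Q^{\rm clock}_{jk}\ge-18\varsigma-\kappa(2\varsigma+18\omega)^2\ge-\varepsilon-\varepsilon\Gamma\varsigma^2-O(X^{-\nu}).\tag{3.5}$$

**(iv) The reservoirs.** Define the following flows, all unspecified values being zero:

* $f_{0,k}=\varepsilon$ at charges;
* for $1\le l\le n$, $f_{l,k}=\alpha_l$ at transfers of level $l$, and $\tilde f_{l,k}=\vartheta_k\alpha_l$ at replays of level $l$;
* $f_{n+1,k}=\Lambda$ at all times.

Fix $l\in\{1,\dots,n+1\}$ and write $x=x_l$. The content $E_k$ of reservoir $l$ is given by $E_0=0$ and
$$E_k-E_{k-1}=\delta_k:=f_{l-1,k}+\tilde f_{l-1,k}-f_{l,k}.$$
The content changes only within copies of $B_l$. Within each copy, the total inflow and the total outflow both equal $\alpha_l$. So $E_k$ is periodic and $|E_k|\le\alpha_l=O(x^{1+2\nu})$. Let $\chi_k=1$ at transfers of level $l$, and $\chi_k=0$ otherwise. Then $\delta_k=O(x^{1/4}+\chi_kx^{1+2\nu})$.

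Put $M_l=\lceil(x^{\nu-1}/\omega)^2\rceil$ and consider the curve of unit vectors
$$\varphi(t)=(\cos\omega t,\sin\omega t)^{\otimes2M_l},\qquad\langle\varphi(t),\varphi(t')\rangle=\cos^{2M_l}\omega(t-t')\ge0.$$
It has period $t_P$. It satisfies $\varphi'=S\varphi$ for a skew matrix $S$, the generator of the tensor power of the rotation group. Differentiating the inner product gives $\|\varphi'\|^2=2M_l\omega^2$ and $\|\varphi''\|^2\le3(2M_l\omega^2)^2$. Since $\omega\le x^{\nu-1}$, we obtain
$$\|\varphi'\|=O(x^{\nu-1}),\qquad\|\varphi''\|=O(x^{2\nu-2}).$$
Define
$$R=x^{1-2\nu},\qquad\rho_k=R+E_k/R,\qquad\varphi_k=\varphi(t_k),\qquad y_k=\rho_k\varphi_k .$$
Then $\rho_k/R=1+O(x^{6\nu-1})$. Since $R\Delta_k=\delta_k\varphi_k+R\rho_{k-1}(\varphi_k-\varphi_{k-1})$, Taylor's formula gives
$$R\Delta_k=\delta_k\varphi_k+(1+\vartheta_k)RSy_k+O(x^{-\nu}+\chi_kx^{3\nu}).\tag{3.6}$$

Let $k$ be a replay of any level, and let $\tau=\tau(k)$. There is no transfer in $(\tau,k]$, so $\vartheta_k|E_k-E_\tau|=O(x^{1/4})$. Together with (3.4), this gives
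$$\vartheta_kR\|Sy_\tau-Sy_k\|=O(x^{\nu-3/4}+x^{-2\nu}),\qquad\tilde f_{l-1,k}\|\varphi_\tau-\varphi_k\|=O(x^{\nu-3/4}).$$
We also have $\vartheta_\tau=0$ and $\vartheta_k\chi_\tau\le1/x$. Moreover $\vartheta_k\delta_\tau=\tilde f_{l-1,k}-\tilde f_{l,k}$, with an additional term $-\vartheta_k\Lambda=O(1/X)$ when $l=n+1$.

Put $\zeta_l=x_l^{-\nu}$ for $l\le n$ and $\zeta_{n+1}=X^{-\nu}$. When (3.6) is inserted in $g_k=-\Delta_k+\vartheta_k\Delta_{\tau(k)}$, the terms containing $\tilde f_{l-1,k}$ cancel up to the error just estimated. Thus, at every time,
$$R(g_k+Sy_k)=(f_{l,k}-f_{l-1,k})\varphi_k-\tilde f_{l,k}\varphi_{\tau(k)}+O(\zeta_l+\chi_kx^{3\nu}).\tag{3.7}$$
Since $\tilde f_{l,k}=O(x^{2\nu})$, it follows that $\|g_k\|=O(x^{-\nu}+\chi_kx^{4\nu})$.

We take the inner product of (3.7) with the bounded vector $(y_k-y_j)/R$. With $c_l=(1-\varsigma^2)^{M_l}$,
$$\langle\varphi_k,y_k-y_j\rangle/R=1-c_l+O(x^{6\nu-1}).$$
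If $\tilde f_{l,k}\ne0$, then $x\le t_k-t_{\tau(k)}\le t_P/2$. The inequality $\cos t\le e^{-t^2/2}$ on $[0,\pi/2]$ then gives $\langle\varphi_{\tau(k)},\varphi_k\rangle\le\exp(-x^{2\nu})$. Since $\langle\varphi_{\tau(k)},y_j\rangle\ge0$, the term containing $\tilde f_{l,k}$ contributes at least $-O(x^{-\nu})$. Hence
$$\langle g_k+Sy_k,y_k-y_j\rangle\ge(f_{l,k}-f_{l-1,k})(1-c_l)-O(\zeta_l+\chi_kx^{8\nu}).$$
Add the same inequality with $j$ and $k$ exchanged. The terms containing $S$ cancel by skewness. With the bound on $\|g_k\|$, we obtain
$$Q^{(l)}_{jk}\ge\sum_{i=j,k}\Big[(f_{l,i}-f_{l-1,i})(1-c_l)-O(\zeta_l+\chi_ix_l^{8\nu})\Big].$$

The integers $M_l$ are positive and nonincreasing in $l$, so $c_1\le\dots\le c_{n+1}\le1-\varsigma^2$. Summation by parts gives
$$\sum_{l=1}^{n+1}(f_{l,i}-f_{l-1,i})(1-c_l)=-f_{0,i}(1-c_1)+\sum_{l=1}^nf_{l,i}(c_{l+1}-c_l)+\Lambda(1-c_{n+1})\ge-\varepsilon+\Lambda\varsigma^2 .$$
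Let $T_k=x_l^{10\nu}$ at transfers of level $l$, and $T_k=0$ at all other times. For large $X$, (3.3) shows that the reservoirs together satisfy
$$Q^{\rm res}_{jk}\ge\varepsilon\Gamma\varsigma^2-2\varepsilon-T_j-T_k-O(X^{-\nu}).\tag{3.8}$$

**(v) The pulses.** Fix $l\le n$ and write $x=x_l$. Choose $N=2^{q_0}$ with $x^{1/3}/2<N\le x^{1/3}$. For each $q\in\{0,\dots,q_0-1\}$ we add one copy of $\mathbb C$. Choose $D_q\in\mathbb C$ and $r_q$ with
$$|D_q|^2=\frac{2^{-q}}{3\kappa^2},\qquad\operatorname{Re}D_q=\kappa|D_q|^2,\qquad r_q=x^{5\nu}2^{-\gamma q}.$$
Then $1+1/(\kappa N)\le|1+D_q|^2\le1+2^{-q}$.

Let $\Pi_q(h)$ be $0$ for $h\le-2^{q+1}$, affine on $[-2^{q+1},-2^q]$, equal to $1$ on $[-2^q,N^2)$, and $0$ for $h\ge N^2$. In each event of level $l$, with transfer $\tau$, put
$$y_{\tau+h}=2^{q/2}r_q\,\Pi_q(h)(1+D_q)^{-h}.$$
Put $y_k=0$ at all other times. Each pulse lies inside its event and ends before the replays begin. Also $|y_k|\le\varrho:=3\cdot2^{q/2}r_q$.

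The deviation $\eta_k=g_k-D_qy_k=y_{k-1}-(1+D_q)y_k+\vartheta_k\Delta_{\tau(k)}$ vanishes except in two cases.

* If $k=\tau+h$ with $-2^{q+1}<h\le-2^q$, then $|\eta_k|\le3\cdot2^{-q/2}r_q$.
* If $k=\tau+N^2$, or $k$ is a replay of level $l$, then $|\eta_k|\le2^{q/2}r_q/x$. At $k=\tau+N^2$ this follows from $(1+1/(\kappa N))^{(1-N^2)/2}\le1/x$.

Since $\operatorname{Re}D_q=\kappa|D_q|^2$, $\kappa|D_q|\le1$ and $|\eta_k|\le\varrho$, this component satisfies
$$Q_{jk}=\langle\eta_j-\eta_k,(1-2\kappa D_q)(y_j-y_k)\rangle-\kappa|\eta_j-\eta_k|^2\ge-8\kappa\varrho(|\eta_j|+|\eta_k|).$$

Define $p_k=x_l^{10\nu}(1+|h|)^{-2\gamma}$ if $k=\tau+h$, where $\tau$ is a transfer of level $l$ and $-N<h\le0$ for the $N$ of that level. Put $p_k=0$ at all other times. Then $p_k\ge T_k$.

At a given time the first case above occurs for at most one $q$, and then $8\kappa\varrho|\eta_k|\le72\kappa r_q^2\le144\kappa p_k$. The second case, summed over $q$, contributes $O(Nx^{10\nu-1})=O(x^{-\nu})$. So all pulses together satisfy
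$$Q^{\rm pulse}_{jk}\ge-144\kappa(p_j+p_k)-O(X^{-\nu}).\tag{3.9}$$

We also need a lower bound on the pulse part of $g_k$. Let $k=\tau+h$ with $-N<h\le0$, and let $q_1$ be the least integer with $2^{q_1}\ge1+|h|$. For $q_1\le q<q_0$ we have $\eta_k=0$ and $|y_k|\ge2^{q/2}r_q$. Since $1-2^{-2\gamma}\le2\gamma$,
$$\|g_k^{\rm pulse}\|^2\ge\frac1{3\kappa^2}\sum_{q=q_1}^{q_0-1}r_q^2\ge\frac{x^{10\nu}(2^{-2\gamma q_1}-N^{-2\gamma})}{6\kappa^2\gamma}.$$
Now $p_k\le2x^{10\nu}2^{-2\gamma q_1}$, and $x^{10\nu}N^{-2\gamma}=O(x^{-\nu})$ because $\gamma=40\nu$. Consequently, at all times,
$$p_k\le12\kappa^2\gamma\|g_k^{\rm pulse}\|^2+O(X^{-\nu}),\qquad p_{k+1}\le2p_k+O(X^{-\nu}).\tag{3.10}$$

**(vi) Verification of the hypotheses of Lemma 3.2.** Consider the full sequence $\{y_k\}$, and put $\sigma_k^2=2\varepsilon+145\kappa p_k$. Adding (3.5), (3.8) and (3.9) gives
$$Q_{jk}\ge-3\varepsilon-O(X^{-\nu})-145\kappa(p_j+p_k),$$
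which implies (a) for large $X$.

By (iii), $\|g_k\|^2\ge\frac12+\|g_k^{\rm pulse}\|^2>0$. By (3.10) and the choice of $\varepsilon$ and $\gamma$,
$$100\sigma_k^2\le0.4\mu^2+O(X^{-\nu})+\mu^2\|g_k^{\rm pulse}\|^2\le\mu^2\|g_k\|^2,$$
which is (b).

The second inequality in (3.10) gives $\sigma_{k+1}\le2\sigma_k$. At a replay of level $l$,
$$\vartheta_k\sigma_{\tau(k)}=O(x_l^{5\nu-1})\le\sqrt{2\varepsilon}/30\le\sigma_k/30.$$
So (c) holds, and Lemma 3.2 completes the proof. □

**Corollary 3.3.** *Fix $\mu,\beta\in(0,1)$, take $\beta_k=\beta$, and let $0<\psi_1\le\psi_2\le\cdots$. Let $m_\psi(b)$ be the supremum of the numbers $m$ such that*
$$\limsup_{k\to\infty}\sum_{s=1}^b\psi_s\theta_{s,k}<m$$
*forces Algorithm 2.1 to stop or to converge weakly to a solution, for every solvable problem (1.1), all starting points, all $\lambda_1>0$ and all summable $\{d_k\}$. Then*
$$c\Big(\sum_{s=1}^b\frac1{\psi_s}\Big)^{-1}\le m_\psi(b)\le C\Big(\sum_{s=1}^b\frac1{\psi_s}\Big)^{-1}.$$
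*In particular, a positive bound independent of $b$ exists if and only if $\sum_{s\ge1}1/\psi_s<\infty$.*

*Proof.* Apply Theorems 2.2 and 3.1 with $a_s=m/\psi_s$. In Theorem 3.1 at most one coefficient is nonzero at each iteration, so $\sum_s\psi_s\theta_{s,k}\le m$. □

For $\psi_s=1$, $\psi_s=s$ and $\psi_s=s\log(1+s)$, the thresholds have orders $1/b$, $1/\log b$ and $1/\log\log b$, respectively, as $b\to\infty$.

The logarithm for $\psi_s=s$ comes from variation in $k$. For constant coefficients, Theorem 2.2 with $a_s=\max_{t\ge s}\theta_t$ shows that $\sum_ss\theta_s\le c$ suffices for every $b$. Hence, for $a_s=c/s$ and large $b$, each coefficient vector used in the orbit of Theorem 3.1 would give a convergent method if it were held fixed.

Finally, we show that monotonicity cannot be replaced by pseudomonotonicity in Theorem 2.2.

**Proposition 3.4.** *For $\mu,\beta\in(0,1)$ there is $C'$ such that the following holds for all large $b$. There are a Lipschitz pseudomonotone map $\mathcal F$ on $\mathbb R^2$ with a unique zero, and nonnegative coefficients with $\sum_s\theta_{s,k}\le C'b^{-3/2}$, for which Algorithm 2.1 with $\mathcal G=0$, $\lambda_1=1$, $d_k=0$ and $\beta_k=\beta$ has a nonconstant periodic orbit.*

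*Proof.* On $\mathbb C$ take $\mathcal Fz=\mathrm i\phi(z)z$ with $\phi>0$. This map is pseudomonotone because $z\mapsto\mathrm iz$ is monotone. Suppose that $\lambda_k=1$ and $\phi(u_k)=\phi(w_k)=r\le\mu$. Then $\lambda_{k+1}=1$ and
$$w_k=(1-\mathrm ir)u_k,\qquad y_k=T(r)u_k,\qquad T(r)=1-\mathrm i\beta r-\beta r^2 .$$
Let $r_0=b^{-1/2}$. By continuity there is $r_1\sim2\pi/(\beta b)$ such that $T_0=T(r_0)$ and $T_1=T(r_1)$ satisfy $\arg T_0+b\arg T_1=-2\pi$. Since $|T(r)|=1+O(r^2)$, we have $T_1^bT_0=1+O(1/b)$.

Put $u_0=y_{-1}=1$ and $y_0=T_0$. For $1\le k\le b$ put
$$u_k=y_{k-1}+\vartheta_k(T_0-1),\qquad y_k=T_1u_k .$$
This is (1.2) with $\theta_{k,k-1}=\vartheta_k$ and all other coefficients zero. The orbit closes with period $b+1$ exactly when
$$\sum_{k=1}^b\vartheta_kT_1^{b+1-k}=\frac{1-T_1^bT_0}{T_0-1}.\tag{3.11}$$
The right side is $O(b^{-1/2})$. Uniformly for $|\zeta|=1$ we have $b^{-1}\sum_{k=1}^b\langle\zeta,T_1^k\rangle_+\to1/\pi$. By convexity, for large $b$ the left side of (3.11) maps the open cube $(0,\delta)^b$ onto a set containing the open disc of radius $\delta b/4$ about the origin. So (3.11) has a solution in this cube with $\delta=C'b^{-3/2}$.

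Any three consecutive powers of $T_1$ satisfy a real linear relation with nonzero coefficients. It follows that each $u_k$ with $1\le k<b$ is a nonconstant affine function on the solution space of (3.11). After a small perturbation within that space, the points $u_k$ and $w_k=(1-\mathrm ir_1)u_k$, for $1\le k<b$, avoid $0$, $u_0=1$ and $w_0=1-\mathrm ir_0$. The points $u_b=1/T_1$ and $w_b=(1-\mathrm ir_1)/T_1$ also avoid them, since they differ from $1$ by nonzero amounts of size $O(1/b)$.

Choose a Lipschitz function $\phi:\mathbb C\to[r_1,r_0]$ that equals $r_0$ at $u_0$ and $w_0$, and equals $r_1$ outside sufficiently small neighborhoods of these two points. Then $\mathcal F$ is Lipschitz, its only zero is $0$, and it produces the prescribed orbit. □

## 4. Conclusion

For the self-adaptive FBF method of [11] with arbitrarily varying nonnegative inertia, the admissible size of $\sum_s\psi_s\theta_{s,k}$ is of order $(\sum_{s\le b}1/\psi_s)^{-1}$ for every nondecreasing positive weight sequence. The convergence proof needs monotonicity between iterates, and the matching examples are periodic orbits in finite dimension.

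The result is sharp in order only: the constant $C$ given by the proof is very large. The examples of Theorem 3.1 have $\lambda_k\mathcal L>1$, which the adaptive rule permits because it tests $\mathcal F$ only on the pairs $(u_k,w_k)$. We have not determined whether a weaker condition suffices for a fixed stepsize below $1/\mathcal L$, and we have not treated coefficients of both signs.
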